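\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\uL}{\underline{L}}

\title{\textbf{On the optimal uniform time of sequential social learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the herding model with two equally likely states, two actions and matching payoffs, and ask when all the information structures in a family lead to learning within one common time. This happens if and only if the public belief converges uniformly along the two histories in which everybody takes the same action. If, in addition, the log-likelihood ratio of the first action is bounded over the family, these two deterministic sequences give the best common time of the last mistake, up to a factor $1+o(1)$ in time and a constant factor in the failure probability. For the $(\psi,\nu)$-informative structures of \citet{Kav}, with the defining condition imposed on both tails, we find the worst-case probability of a late mistake within a constant factor, and the optimal uniform time with its exact leading constant. Both tails are needed: under the one-tailed condition originally proposed, no uniform time exists for small failure probabilities.

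We also show that weakly active supermartingales of rate $\nu$ converge uniformly if and only if $\nu\le 1/3$. Our learning results rest instead on recursions for the probability of a mistake.

\medskip
\noindent JEL classification: D83\\
Keywords: social learning; herding; uniform convergence; time to learn
\end{abstract}

\section{Introduction}

People who decide one after another can learn from what their predecessors did without seeing why they did it. In the standard model of this process (\citealp{Ban}; \citealp{BHW}), each of infinitely many individuals guesses a binary state, using a conditionally independent private signal and the list of earlier guesses. \citet{SS} proved that if signals can be arbitrarily strong in both directions, then almost surely the public belief converges to the truth and only finitely many guesses are wrong.

How long this takes depends on the tails of the signal distribution, which an analyst seldom knows exactly. \citet{Kav} therefore asked for a guarantee that covers a whole family of information structures. One seeks a single time $K$ such that, for every member of the family, with probability at least $1-\epsilon$ the public likelihood ratio of the wrong state stays below a given level $\uL$ after time $K$. The main theorem of that paper asserts that such a $K$ exists for a family described by two parameters $\psi,\nu\in(0,1)$. Its condition is that, along the history in which everybody chooses the high action, the probabilities of the $k$th action in the two states differ by more than $\psi k^{-\nu}$.

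Two questions remain: which families admit a uniform time, and what is the smallest such time? We answer both by comparing the random process with its two unanimous histories, the one in which everybody chooses the high action and the one in which everybody chooses the low action. The comparison is not immediate, because a typical history may change direction many times, and each change discards the confidence built up before it.

\subsection{Results}

Throughout, there are two equally likely states, two actions and matching payoffs. We assume no symmetry, continuity or tail regularity of the signals. Let $\lambda_k$ be the larger of the public odds against the unanimous action after the two unanimous histories of length $k$.

Theorem \ref{t:char} shows that a family learns uniformly if and only if $\lambda_k\to0$ uniformly over it. The criterion is effective: for every information structure, individual $k$ errs with probability at most $\frac32\lambda_k^{1/4}$.

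Theorem \ref{t:time} removes the loss in the exponent for every uniformly learning family over which the log-likelihood ratio of the first action is bounded. The optimal time after which no mistake occurs, with probability $1-\epsilon$ in each state, is the time that $\sup\lambda_k$ needs to reach $\epsilon$. This holds up to a constant factor in $\epsilon$ and a factor $1+o(1)$ in time.

Theorem \ref{t:class} treats the class in which the two action probabilities differ by more than $\psi_k$ along \emph{both} unanimous histories, for any non-summable sequence $\psi_k$ that decreases to zero. The worst-case probability of a mistake at or after time $k$ equals $\prod_{j\le k}(1-\psi_j)$ within a factor that depends only on $\psi_1$. For $\psi_k=\psi k^{-\nu}$, Theorem \ref{t:const} gives the optimal uniform time:
\[
K=(1+o(1))\Big(\frac{1-\nu}{\psi}\Big)^{\frac1{1-\nu}}
\Big[\Big(\log\frac1\epsilon\Big)^{\frac1{1-\nu}}+\Big(\log\frac1{\uL}\Big)^{\frac1{1-\nu}}\Big]
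\qquad\text{as }\epsilon\uL\to0 .
\]

Two statements of \citet{Kav} need correction. Theorem 2 there restricts only one unanimous history, and in that form it fails (Proposition \ref{p:one}). Theorem 5 there, on supermartingales, holds exactly when $\nu\le1/3$ (Theorem \ref{t:super}). None of our proofs uses a result of that paper.

\subsection{Related literature}

The question of uniformity, the informativeness condition and the notion of a weakly active supermartingale are due to \citet{Kav}, who builds on \citet{FL}.

Other work on the speed of learning mostly fixes one information structure. \citet{HMT} show that the public log-likelihood ratio grows sublinearly, and describe its growth by a differential equation when the tail is smooth and convex. They also show that the expected time to learn is infinite for Gaussian signals and finite when the private log-likelihood ratio has polynomial tails. \citet{RV} characterize finiteness of the expected number of mistakes by an integral test, and show under mild conditions that the test is the same when only the last action is observed. \citet{LADO} give rates when each individual observes one predecessor, and \citet{BHJ} study whether disclosure and transfers can make learning efficient.

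We borrow several ideas. The martingale property and the overturning principle are from \citet{SS}. Cutting a history into runs, and reading the probability of a mistake off the public belief, follow \citet{HMT}. Unanimous histories are central in \citet{RV} and in \citet{ABMPT}, who use them to decide whether misspecified individuals with regular tails learn. Lemma \ref{l:imp} is a form of the improvement principle; see \citet{ADLO}, and the recursions in \citet{LADO} and \citet{RV}. The square-root argument in Theorem \ref{t:super} goes back to \citet{Kak}. What we add is a comparison with the unanimous histories that is free of regularity assumptions and uniform over information structures, together with matching lower bounds.

\section{Model}

Nature draws a state $s\in\{L,H\}$, each with probability $1/2$. Individuals $k=1,2,\dots$ choose in turn an action $a_k\in\{1,2\}$. Action $2$ is correct in state $H$ and action $1$ is correct in state $L$. A correct action pays $1$ and a mistake pays $0$. We write $P^s$ for probability given $s$, and $P=(P^L+P^H)/2$.

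\emph{Private belief}: Individual $k$ receives a signal, which we identify with the probability $p_k\in(0,1)$ that it assigns to $H$. Given $s$, the $p_k$ are independent with cdf $F^s$. Bayes' rule forces $dF^L/dF^H=(1-p)/p$. A \emph{pair} is any $(F^L,F^H)$ that satisfies this identity and has $F^L\ne F^H$. It is \emph{unbounded} if its support contains $0$ and $1$. Put $\Delta(p)=F^L(p)-F^H(p)$. The number $\Delta_0=\Delta(1/2)>0$ is the total variation distance between the two laws.

\emph{Public belief}: Each individual sees all earlier actions. Let $l_k$ be the likelihood ratio of $L$ against $H$ given $a_1,\dots,a_k$, with $l_0=1$.

\emph{Threshold}: Individual $k+1$ chooses action $1$ if and only if $p_{k+1}\le\bar p_1(l_k)$, where $\bar p_1(l)=l/(1+l)$. Ties thus go to action $1$, as in \citet{Kav}. Averaging over the signals that lead to each action gives the overturning principle: $a_k=2$ if and only if $l_k<1$.

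\subsection{Asymptotic learning}

The process $l_k$ is a $P^H$-martingale and $1/l_k$ is a $P^L$-martingale. Let
\[
R_k=P(a_k\text{ is a mistake}).
\]
Let $\tilde l_k$ be the value of $l_k$ after $k$ actions $2$, and $\hat l_k$ its value after $k$ actions $1$. Both sequences are deterministic. Put
\[
\lambda_k=\max\{\tilde l_k,\,1/\hat l_k\},\qquad d=\max\{\log(1/\tilde l_1),\,\log\hat l_1\}.
\]

\begin{defn}
Let $\cF$ be a non-empty family of pairs and let $\epsilon,\uL\in(0,1)$. Denote by $K_\cF(\epsilon,\uL)$ the least $K\ge0$ such that
\[
P^H(l_k<\uL\text{ for all }k>K)\ge1-\epsilon\qquad\text{for every pair in }\cF .
\]
Denote by $K_\cF(\epsilon)$ the least $K\geq 0$ such that, for every pair in $\cF$ and in each state, all actions after time $K$ are correct with probability at least $1-\epsilon$. Either number may be infinite. The family \emph{learns uniformly} if $K_\cF(\epsilon,\uL)<\infty$ for all $\epsilon$ and $\uL$.
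\end{defn}

Uniform learning is the conclusion of Theorem 2 of \citet{Kav}.

\section{Uniform estimation}

Our first theorem identifies all the families for which that conclusion holds. The proofs for this section are in Appendices \ref{a:gen} and \ref{a:class}.

\begin{thm}\label{t:char}
For every pair and every $k\ge1$,
\begin{equation}\label{e:univ}
\tfrac12\Delta_0\,\lambda_k\le R_k\le\tfrac32\,\lambda_k^{1/4}.
\end{equation}
For a family $\cF$ of pairs the following are equivalent:
\begin{enumerate}
\item[(a)] $\cF$ learns uniformly;
\item[(b)] $K_\cF(\epsilon)<\infty$ for every $\epsilon\in(0,1)$;
\item[(c)] $\sup_\cF\lambda_k\to0$ as $k\to\infty$.
\end{enumerate}
When they hold, $\Delta_*:=\inf_\cF\Delta_0$ is positive.
\end{thm}

Thus only two of the $2^k$ histories of length $k$ have to be examined. Note also that (a) refers to state $H$ alone, while (b) and (c) treat the states alike. A criterion for uniform learning must therefore control both tails of the private belief.

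For a family that learns uniformly, put
\[
N_\cF(u)=\min\{n\ge0:\ \sup\nolimits_\cF\lambda_n\le u\}.
\]
The proof of Theorem \ref{t:char} gives $K_\cF(\epsilon)\le N_\cF(\epsilon^4/81)$. The next theorem replaces the fourth power by the first.

\begin{thm}\label{t:time}
(a) Let $x>27$ and let $n\ge x$ be an integer. Every pair with $\lambda_n\le e^{-x-d}$ satisfies
\[
R_k\le\tfrac52e^{-x}\qquad\text{for all }k\ge\frac{n}{1-3x^{-1/3}} .
\]
(b) Suppose that $\cF$ learns uniformly and that $d_*:=\sup_\cF d<\infty$. Put $c=e^{-d_*}/5$. For all sufficiently small $\epsilon$,
\[
N_\cF(\epsilon/\Delta_*)-1\le K_\cF(\epsilon)\le\big(1+4(\log(1/\epsilon))^{-1/3}\big)N_\cF(c\epsilon).
\]
Moreover, for all $\epsilon,\uL\in(0,1)$,
\[
N_\cF\big((\epsilon+\uL)/\Delta_*\big)-1\le K_\cF(\epsilon,\uL)\le K_\cF(\epsilon)+N_\cF(c\uL).
\]
\end{thm}

To first order, then, changes of direction cost no time: mistakes stop as soon as the slower unanimous history has become convincing. The two tails may be unrelated, and may take turns at being the thinner one.

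We now turn to classes defined by an informativeness condition. Fix a non-increasing sequence $\Psi=(\psi_k)_{k\ge1}$ in $(0,1)$ with $\psi_k\to0$ and $\sum_k\psi_k=\infty$.

\begin{defn}
An unbounded pair is \emph{one-sidedly $\Psi$-informative} if
\begin{equation}\label{e:up}
\Delta(\bar p_1(\tilde l_k))>\psi_{k+1}\qquad\text{for all }k\ge0 .
\end{equation}
It is \emph{$\Psi$-informative} if, in addition,
\begin{equation}\label{e:down}
\Delta(\bar p_1(\hat l_k))>\psi_{k+1}\qquad\text{for all }k\ge0 .
\end{equation}
The family of all $\Psi$-informative pairs is denoted by $\cF_\Psi$.
\end{defn}

For $\psi_k=\psi k^{-\nu}$, condition \eqref{e:up} is the $(\psi,\nu)$-informativeness of \citet{Kav}. For atomless pairs that are symmetric in the two states, \eqref{e:up} and \eqref{e:down} coincide. In general \eqref{e:down} cannot be dropped.

\begin{prop}\label{p:one}
For every $\Psi$ there is $\epsilon>0$ such that the family $\cF$ of one-sidedly $\Psi$-informative pairs has $K_\cF(\epsilon,\uL)=\infty$ for every $\uL\in(0,1)$.
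\end{prop}

The reason is that \eqref{e:up} supplies strong signals for $L$. These make a run of action $2$ convincing, but it takes strong signals for $H$ to end a run of action $1$.

With both conditions in force the worst case can be computed. Put
\[
\Pi_k=\prod_{j=1}^k(1-\psi_j),\qquad N_\Psi(u)=\min\{k\ge0:\Pi_k\le u\},
\]
where $\Pi_0=1$.

\begin{thm}\label{t:class}
There is a constant $C$, depending only on $\psi_1$, with the following properties.
\begin{enumerate}
\item[(a)] Every pair in $\cF_\Psi$ satisfies $P^H(a_j=1\text{ for some }j\ge k)\le C\,\Pi_k$ for all $k\ge1$. Moreover, for all $\epsilon,\uL\in(0,1)$,
\[
K_{\cF_\Psi}(\epsilon,\uL)\le N_\Psi(\epsilon/C)+N_\Psi(\uL/C).
\]
\item[(b)] Some pair in $\cF_\Psi$ satisfies $P^H(a_k=1)\ge\Pi_k/C$ for all $k\ge1$.
\end{enumerate}
\end{thm}

Here nothing is lost in the time scale. The worst pair behaves as though individual $k$ ended all mistakes with probability $\psi_k$. The theorem also covers sequences outside the bi-parametric range, such as $\psi_k=\psi/k$.

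\begin{thm}\label{t:const}
Let $\psi,\nu\in(0,1)$ and $\psi_k=\psi k^{-\nu}$. As $\epsilon\uL\to0$, with $\epsilon,\uL\in(0,1)$,
\[
K_{\cF_\Psi}(\epsilon,\uL)=(1+o(1))\Big(\frac{1-\nu}{\psi}\Big)^{\frac1{1-\nu}}
\Big[\Big(\log\frac1\epsilon\Big)^{\frac1{1-\nu}}+\Big(\log\frac1{\uL}\Big)^{\frac1{1-\nu}}\Big].
\]
\end{thm}

The first term is the length of a wrong run that has probability $\epsilon$. The second is the time that the following correct run needs to bring $l_k$ down to $\uL$. In the worst case both must be paid in full.

\section{Supermartingale characterization}

One may hope to derive uniform learning from a general fact about supermartingales. We now determine how far that route goes. In this section $(\psi_k)_{k\ge1}$ is an arbitrary sequence in $(0,1)$.

\begin{defn}
A non-negative supermartingale $(\tilde L_k)$ is \emph{$(\psi_k)$-active} if for every $k\ge1$, on the event $\tilde L_{k-1}>0$, the conditional probability given the past that $|\tilde L_k/\tilde L_{k-1}-1|>\psi_k$ exceeds $\psi_k$.
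\end{defn}

Constant sequences give the active supermartingales of \citet{FL}. The sequences $\psi k^{-\nu}$ give the weakly active ones of \citet{Kav}.

\begin{thm}\label{t:super}
Let $l_0>0$. Every $(\psi_k)$-active supermartingale with $\tilde L_0=l_0$ satisfies, for all $K\geq0$ and $\uL>0$,
\[
P\Big(\sup_{k\ge K}\tilde L_k\ge\uL\Big)\le\sqrt{l_0/\uL}\,\exp\Big(-\frac1{12}\sum_{k=1}^K\psi_k^3\Big).
\]
If $\sum_k\psi_k^3<\infty$, some $(\psi_k)$-active martingale started at $l_0$ has a limit greater than $l_0/2$ with positive probability. In particular, weakly active supermartingales of rate $\nu$ converge to zero uniformly if and only if $\nu\le1/3$.
\end{thm}

The proof is in Appendix \ref{a:super}. For $\nu>1/3$, activity alone does not even force convergence to zero, whereas Theorem \ref{t:class} holds for every $\nu\le 1$. The learning process has additional structure: an action is overturned whenever the evidence turns against it.

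\section{Efficiency}

Let $T_H=\min\{t\geq1:a_k=2\text{ for all }k\ge t\}$ be the time to learn in state $H$. Theorem 8 of \citet{Kav} asserts a uniform bound on its mean when $\psi$ is large enough and $\nu$ is small enough. For the two-sided class we obtain the worst case of every increasing function of $T_H$.

\begin{cor}
Let $w$ be non-decreasing on the positive integers with $w(1)=0$, and put $W=\sum_{k\ge1}(w(k+1)-w(k))\Pi_k$. Then
\[
W/C\le\sup\nolimits_{\cF_\Psi}E^H[w(T_H)]\le CW .
\]
If $\psi_k=\psi k^{-\nu}$ with $\psi,\nu\in(0,1)$, then $\sup_{\cF_\Psi}E^H[\exp(bT_H^{1-\nu})]$ is finite for $b<\psi/(1-\nu)$ and infinite for $b>\psi/(1-\nu)$.
\end{cor}

\begin{proof}
We have $E^H[w(T_H)]=\sum_{k\ge1}(w(k+1)-w(k))P^H(T_H>k)$. The event $T_H>k$ says that $a_j=1$ for some $j\ge k$, so Theorem \ref{t:class} gives both bounds. For the last claim use $\log(1/\Pi_k)\sim\psi k^{1-\nu}/(1-\nu)$.
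\end{proof}

\section{Concluding remarks}

In the binary herding model, uniform learning is decided by two deterministic sequences. When the log-likelihood ratio of the first action is bounded over the family, the same sequences give the optimal time of the last mistake to first order. On the two-sided informative classes, the worst-case probability of a late mistake is known within a constant factor.

We do not claim that the exponent $1/4$ in Theorem \ref{t:char} or the error term in Theorem \ref{t:time} is best possible. Models with more than two states or actions are not treated here.

\appendix
\section*{\centering APPENDIX}

\section{Proofs for general families}\label{a:gen}

We use the standard maximal inequality in the following form.

\begin{fact}\label{f:max}
If $(\tilde L_j)$ is a non-negative supermartingale and $c>0$, then, given the past up to time $k$, the event $\sup_{j\ge k}\tilde L_j\ge c$ has probability at most $\min\{1,\tilde L_k/c\}$.
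\end{fact}

\subsection{Runs and mistakes}

Let $Z=\log(p/(1-p))$ be the private log-likelihood ratio. Its law under $H$ has density $e^z$ with respect to its law under $L$. Put $\Lambda(t)=-\log(1-t)$.

Set $a_0=1$, so that $R_0=1/2$. At time $k$ the process is on \emph{side} $+$ if $a_k=2$ and on side $-$ if $a_k=1$. Its \emph{depth} is $Y_k=|\log l_k|$. A time $k\ge1$ is a \emph{switch} if $a_k\ne a_{k-1}$. For $y\ge0$ define
\[
\begin{aligned}
A_+(y)&=P^L(Z\le-y),&\qquad B_+(y)&=P^H(Z\le-y),\\
A_-(y)&=P^H(Z>y),& B_-(y)&=P^L(Z>y).
\end{aligned}
\]
On side $\sigma$ at depth $y$, the next individual switches with probability $A_\sigma(y)$ if the current action is wrong, and with probability $B_\sigma(y)$ if it is correct. After a switch the depth is $\log(A_\sigma(y)/B_\sigma(y))-y$. Without a switch it is
\[
f_\sigma(y)=y+D_\sigma(y),\qquad D_\sigma(y)=\log\frac{1-B_\sigma(y)}{1-A_\sigma(y)} .
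\]
This is finite because $Z$ takes both signs with positive probability.

Write $\Delta_\sigma=A_\sigma-B_\sigma$, and let $x_k^\sigma=f_\sigma^k(0)$, where $f_\sigma^k$ is the $k$th iterate. Then
\[
x_k^+=\log(1/\tilde l_k),\qquad x_k^-=\log\hat l_k,\qquad d=\max_\sigma D_\sigma(0).
\]
The left sides of \eqref{e:up} and \eqref{e:down} are $\Delta_+(x_k^+)$ and $\Delta_-(x_k^-)$.

\begin{lem}\label{l:run}
(a) The functions $A_\sigma$, $\Delta_\sigma$ and $D_\sigma$ are non-negative and non-increasing. Also
\[
\Delta_\sigma\le\Lambda(\Delta_\sigma)\le D_\sigma\le\Lambda(A_\sigma),\qquad B_\sigma\le e^{-D_{-\sigma}(0)}A_\sigma .
\]
(b) For all $y\ge0$ and $n\ge0$ we have $f_\sigma^n(y)\ge x_n^\sigma-d$. If $n\geq1$ and $x_n^\sigma\ge x+d$, then
\[
f_\sigma^j(y)\ge jx/n\quad(0\le j\le n),\qquad D_\sigma(y)\ge(x-y)/n .
\]
\end{lem}

\begin{proof}
(a) Take $\sigma=+$; the other side is analogous. The monotonicity claims follow from
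\[
\Delta_+(y)=E^L[(1-e^Z)\mathbf 1_{Z\le-y}],\qquad e^{-D_+(y)}=E^H[e^{-Z}\mid Z>-y].
\]
The bounds on $D_+$ follow from $1-A_+\le e^{-D_+}=1-\Delta_+/(1-B_+)\le1-\Delta_+$. Finally, where $A_+(y)>0$,
\[
B_+(y)/A_+(y)=E^L[e^Z\mid Z\le-y]\le E^L[e^Z\mid Z\le0]=e^{-D_-(0)} .
\]

(b) Let $u_j=f_\sigma^j(y)$ and $x_j=x_j^\sigma$. If $u_j\ge x_j$, then $u_{j+1}\ge x_j\ge x_{j+1}-d$. If $u_j<x_j$, then $D_\sigma(u_j)\ge D_\sigma(x_j)$, so $x_{j+1}-u_{j+1}\le x_j-u_j$. By induction $u_n\ge x_n-d$.

The increments of $(u_j)$ are non-increasing and $u_0\ge0$. Hence $u_j\ge ju_n/n$ for $j\le n$, and $u_n\le y+nD_\sigma(y)$. Now use $u_n\ge x$.
\end{proof}

Let $m_k=1/(1+e^{Y_k})$. By the overturning principle, $m_k$ is the probability that $a_k$ is wrong given the first $k$ actions. Therefore
\begin{equation}\label{e:R}
R_k=E[m_k]=\tfrac12E^H[\min\{1,l_k\}],
\end{equation}
and no guess based on the first $k$ actions errs with probability less than $R_k$.

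\begin{lem}\label{l:late}
(a) In each state, the probability of a mistake at some time $j\ge k$ is at most $2R_k$. The same bound holds for the probability of a switch after time $k$.

(b) For $k\ge1$ we have $P^L(a_k=2)\ge\Delta_0\tilde l_k$ and $P^H(a_k=1)\ge\Delta_0/\hat l_k$.
\end{lem}

\begin{proof}
(a) In state $H$ a mistake at time $j$ means $l_j\ge1$. Apply Fact \ref{f:max} and \eqref{e:R}. In state $L$ use $1/l_j$ in the same way. A switch after time $k$ implies a mistake at some time $j\ge k$.

(b) By Fact \ref{f:max},
\[
P^H(a_j=2\text{ for all }j\ge1)\ge P^H(a_1=2)(1-\tilde l_1)=P^H(a_1=2)-P^L(a_1=2)=\Delta_0 .
\]
So $P^L(a_1=\dots=a_k=2)=\tilde l_k\,P^H(a_1=\dots=a_k=2)\ge\Delta_0\tilde l_k$. The other inequality follows by exchanging the states.
\end{proof}

Put $g=\min\{A_+,A_-\}$ and $q_k(y)=P(m_k>e^{-y})$. Then $R_k=\int_0^\infty e^{-y}q_k(y)\,dy$, and so
\begin{equation}\label{e:cut}
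\int_0^xe^{-y}q_k(y)\,dy\ge R_k-e^{-x}\qquad(x\ge0).
\end{equation}

\begin{lem}\label{l:imp}
For all $k\ge0$,
\[
R_k-R_{k+1}\ge E\Big[\int_0^{m_k}g(\log(1/v))\,dv\Big]=\int_0^\infty e^{-y}g(y)q_k(y)\,dy .
\]
\end{lem}

\begin{proof}
Condition on a history on side $+$ with depth $y$, and write $m=m_k$. The next individual errs with probability $m(1-A_+(y))+(1-m)B_+(y)$. This is less than $m$ by
\[
E^L\big[(m-(1-m)e^Z)^+\big]\ge E^L\big[(m-e^Z)^+\big]=\int_0^mA_+(\log(1/v))\,dv .
\]
On side $-$, replace $E^L$ by $E^H$ and $Z$ by $-Z$. Take expectations. The equality in the lemma is the substitution $v=e^{-y}$.
\end{proof}

\subsection{The characterization}

\begin{proof}[\textbf{Proof of Theorem \ref{t:char}}]
The lower bound in \eqref{e:univ} follows from Lemma \ref{l:late}(b). For the upper bound fix $n\ge1$ and put $X=\log(1/\lambda_n)=\min_\sigma x_n^\sigma$. We may assume $X\ge2\log2$, since otherwise the bound exceeds $1/2$.

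\emph{Case 1: $d\le X/2$.} Let $y=X/4$. Lemma \ref{l:run}(b) with $x=X/2$ gives $D_\sigma(y)\ge X/(4n)$ on both sides. Hence $1-g(y)\le e^{-X/(4n)}$. Since $g$ is non-increasing, Lemma \ref{l:imp} and \eqref{e:cut} give
\[
R_{k+1}-e^{-y}\le(1-g(y))(R_k-e^{-y}).
\]
Iterating, $R_n\le e^{-X/4}+\frac12e^{-X/4}$.

\emph{Case 2: $d>X/2$.} Choose $\sigma$ with $D_{-\sigma}(0)>X/2$. Lemma \ref{l:run}(a) gives $B_\sigma\le e^{-X/2}A_\sigma\le A_\sigma/2$. Hence $A_\sigma\le2\Delta_\sigma\le2D_\sigma$, and
\[
B_\sigma\le e^{-X/2}\min\{1,2D_\sigma\}.
\]
Let $j\le n$ be the first index with $x_j^\sigma\ge X/2$. Consider the rule that guesses the state favored by side $\sigma$ if and only if the first $j$ actions all belong to that side. In the other state it errs with probability at most $e^{-x_j^\sigma}\le e^{-X/2}$. In the favored state it errs with probability at most
\[
\sum_{i=0}^{j-1}B_\sigma(x_i^\sigma)\le e^{-X/2}(2x_{j-1}^\sigma+1)\le(X+1)e^{-X/2}.
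\]
Thus $R_n\le\frac12(X+2)e^{-X/2}\le\frac32e^{-X/4}$. This proves \eqref{e:univ}.

We show that each of (a), (b), (c) is equivalent to
\begin{equation}\label{e:star}
\sup\nolimits_\cF R_k\to0 .
\end{equation}
By \eqref{e:R},
\begin{equation}\label{e:epsL}
2R_k\le\epsilon+\uL\qquad\text{for }k>K_\cF(\epsilon,\uL),
\end{equation}
so (a) implies \eqref{e:star}. Conversely, Fact \ref{f:max} and \eqref{e:R} give $P^H(\sup_{j\ge k}l_j\ge\uL)\le2R_k/\uL$. Lemma \ref{l:late}(a) shows that (b) is equivalent to \eqref{e:star}. The upper bound in \eqref{e:univ} shows that (c) implies \eqref{e:star}.

Finally, $1-2R_k$ is the total variation distance between the two laws of the first $k$ actions. It is at most the distance between the two laws of $k$ signals, and hence at most $k\Delta_0$. Under \eqref{e:star}, choose $k$ with $\sup_\cF R_k\le1/4$. Then $\Delta_*\ge1/(2k)$, and the lower bound in \eqref{e:univ} gives (c).
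\end{proof}

\subsection{The optimal time for a family}

The idea is as follows. At small depths Lemma \ref{l:imp} removes mistakes at nearly the full rate. The rate deteriorates with the depth, but being at any bounded depth at a late time requires a recent switch, whose probability is controlled by an earlier value of $R$. This gives a recursion with delay.

\begin{proof}[\textbf{Proof of Theorem \ref{t:time}}]
(a) Put
\[
\theta=x/n\le1,\qquad\rho=1-e^{-\theta},\qquad\delta=3x^{-1/3}<1,\qquad\kappa=(1-\delta)\theta .
\]
By hypothesis $x_n^\sigma\ge x+d$ on both sides. For $0\le y\le x$, Lemma \ref{l:run} and concavity give
\[
g(y)\ge1-e^{-\theta(1-y/x)}\ge\rho\,(1-y/x).
\]
So Lemma \ref{l:imp} and \eqref{e:cut} yield
\begin{equation}\label{e:delay}
R_{k+1}\le(1-\rho)R_k+\rho e^{-x}+\frac\rho x\int_0^xye^{-y}q_k(y)\,dy .
\end{equation}

For every integer $j$, negative ones included, let $b_j=\frac12e^{-\kappa j}+2e^{-x}$. We prove $R_k\le b_k$ by induction on $k\geq0$. It holds for $k=0$. Assume that it holds up to $k$.

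Let $0<y\le x$ and $j=\lceil y/\theta\rceil\le n$. Suppose first that $j\le k$. If there is no switch after time $k-j$, Lemma \ref{l:run}(b) gives $Y_k\ge\theta j\ge y$, and so $m_k\le e^{-y}$. By Lemma \ref{l:late}(a), therefore, $q_k(y)\le2R_{k-j}\le2b_{k-j}$. If $j>k$, then $q_k(y)\le1\le2b_{k-j}$ as well. In both cases
\[
q_k(y)\le e^{-\kappa k}e^{\kappa}e^{(1-\delta)y}+4e^{-x}.
\]
Insert this in \eqref{e:delay} and use $\int_0^\infty ye^{-\delta y}dy=\delta^{-2}$. We obtain
\[
R_{k+1}\le\tfrac12e^{-\kappa k}\Big[e^{-\theta}+\frac{2\rho e^\kappa}{x\delta^2}\Big]
+e^{-x}\Big[2(1-\rho)+\rho\Big(1+\frac4x\Big)\Big].
\]
The second bracket is at most $2$. Since $x\delta^3=27>2e^2$ and $\rho\le\theta\le1$, the first is at most $e^{-\theta}(1+\delta\theta)\le e^{-\kappa}$. Hence $R_{k+1}\le b_{k+1}$. For $k\ge n/(1-\delta)$ we have $\kappa k\ge x$, so $b_k\le\frac52e^{-x}$.

(b) Write $K=K_\cF(\epsilon)$. Lemma \ref{l:late}(b) gives $\Delta_*\lambda_{K+1}\le\epsilon$ for every pair in $\cF$, which is the first lower bound. The second follows from \eqref{e:univ} and \eqref{e:epsL}.

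For the upper bound let $x=\log(5/\epsilon)$ and $n=N_\cF(c\epsilon)$. Then $\lambda_n\le e^{-x-d}$ on $\cF$. For any fixed pair the increments of $x_k^+$ tend to zero, so $x_k^+=o(k)$. Since $x\le x_n^+$, it follows that $n\ge x$ when $\epsilon$ is small. Part (a) and Lemma \ref{l:late}(a) now give $K\le n/(1-\delta)$. Once $\delta\le1/4$, this is at most $(1+4x^{-1/3})n$, and $x>\log(1/\epsilon)$.

Lastly, suppose that $a_k=2$ for all $k>K$. By Lemma \ref{l:run}(b), $Y_{K+1+j}\ge x_j^+-d$. For $j\ge N_\cF(c\uL)$ this exceeds $\log(1/\uL)$. So $K_\cF(\epsilon,\uL)\le K+N_\cF(c\uL)$.
\end{proof}

\section{Proofs for informative classes}\label{a:class}

Put $s_k=\log(1/\Pi_k)=\sum_{j\le k}\Lambda(\psi_j)$. This sequence increases strictly to infinity.

\subsection{The upper bound}

\begin{proof}[\textbf{Proof of Theorem \ref{t:class}(a)}]
Fix a pair in $\cF_\Psi$. Lemma \ref{l:run}(a) gives $x_k^\sigma\ge s_k$. For $y\ge0$ put $\gamma(y)=\psi_{k+1}$, where $k$ is the least index with $y\le s_k$. Then $\gamma$ is non-increasing and $0<\gamma\le\psi_1$. Since $\Delta_\sigma$ is non-increasing, $\gamma\le\Delta_\sigma\le A_\sigma$ on both sides. Define
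\[
\Phi(z)=\int_0^\infty e^{-u}\gamma(z+u)\,du,\qquad
U(z)=\int_0^z\frac{dy}{\Lambda(\Phi(y))},\qquad
V(z)=\int_0^z\frac{dy}{\Lambda(\gamma(y))}.
\]
The function $\Phi$ is non-increasing and absolutely continuous, with $0<\Phi\le\gamma$ and $\Phi'=\Phi-\gamma$ almost everywhere.

\emph{Step 1: $U(\log(1/R_k))\ge k$.} The function
\[
m\mapsto\int_0^m\gamma(\log(1/v))\,dv=m\,\Phi(\log(1/m))
\]
is convex. With $z_k=\log(1/R_k)$, Lemma \ref{l:imp} and Jensen's inequality give $R_{k+1}\le R_k(1-\Phi(z_k))$. That is, $z_{k+1}\ge z_k+\Lambda(\Phi(z_k))$. As $\Phi$ is non-increasing, $U(z_{k+1})\ge U(z_k)+1$.

\emph{Step 2: $U(z)\le V(z+C_1)$, where $C_1=1+2(1-\psi_1)^{-2}$.} For $0<a\le b\le\psi_1$,
\[
\frac1{\Lambda(a)}-\frac1{\Lambda(b)}=\int_a^b\frac{dt}{(1-t)\Lambda(t)^2}\le\frac{b-a}{(1-\psi_1)a^2}.
\]
Consequently,
\[
U(z)-V(z)\le\frac1{1-\psi_1}\int_0^z\frac{-\Phi'(y)}{\Phi(y)^2}\,dy\le\frac1{(1-\psi_1)\Phi(z)} .
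\]
Next, $\Phi(z)\ge\frac12\gamma(z+1)\ge\frac12(1-\psi_1)\Lambda(\gamma(z+1))$, because $\Lambda(t)\le t/(1-t)$. Hence
\[
U(z)-V(z)\le\frac{C_1-1}{\Lambda(\gamma(z+1))}\le V(z+C_1)-V(z+1),
\]
and the claim follows.

\emph{Step 3: $V(s_k-s_1)\le k$ for $k\geq1$.} For $j\ge2$, the interval $[s_{j-1}-s_1,\,s_j-s_1]$ has length $\Lambda(\psi_j)$ and lies below $s_{j-1}$. So $\gamma\ge\psi_j$ on it, and it contributes at most $1$ to $V$.

Together the three steps give $V(z_k+C_1)\ge V(s_k-s_1)$, that is, $R_k\le e^{s_1+C_1}\Pi_k$. By Lemma \ref{l:late}(a), the first claim holds for any $C\ge2e^{s_1+C_1}$.

Let $k_0=N_\Psi(\epsilon/C)$. With $P^H$-probability at least $1-\epsilon$, all actions from time $k_0$ on equal $2$. On this event $V(Y_k)$ increases by at least $1$ at each step after $k_0$, because $D_+\ge\Lambda(\gamma)$. By Step 3, $Y_{k_0+j}\ge s_j-s_1$. For $j>N_\Psi(\uL/C)$ this exceeds $\log(1/\uL)$, which proves the second claim.
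\end{proof}

\subsection{Construction}\label{s:con}

A pair is specified by any non-degenerate law of $Z$ under $L$ with $E^L[e^Z]=1$. Let $M=\log(50/(1-\psi_1))$. For $k\ge0$ put
\[
c_k=\frac{\psi_{k+1}}{1-2e^{-M}\Pi_k},\qquad S_0=M,\qquad S_{k+1}=S_k+\Lambda(c_k).
\]
The sequence $c_k$ decreases strictly to zero, and
\[
0<c_k-\psi_{k+1}\le3e^{-M}\psi_{k+1}\Pi_k .
\]
In particular $1-c_0\ge47e^{-M}$, so $\Lambda(c_k)\le M-1$. It also follows that
\[
0<\Lambda(c_k)-\Lambda(\psi_{k+1})\le\frac{c_k-\psi_{k+1}}{1-c_0}\le\psi_{k+1}\Pi_k=\Pi_k-\Pi_{k+1}.
\]
Summing over $k$,
\begin{equation}\label{e:S}
M+s_k\le S_k\le M+s_k+1 .
\end{equation}

Let $\mu$ put mass $c_k-c_{k+1}$ at $S_k$, so that $\mu([S_k,\infty))=c_k$. Put
\[
\beta=\int e^{-y}\mu(dy)\le e^{-M}c_0,\qquad \omega=1-c_0-\beta\ge46e^{-M}.
\]
Define the pair $F^*$ by
\[
\begin{aligned}
P^L(Z=-S_k)&=c_k-c_{k+1},&\qquad P^L(Z=-1)&=\omega e/(1+e),\\
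P^L(Z=S_k)&=e^{-S_k}(c_k-c_{k+1}),& P^L(Z=1)&=\omega/(1+e).
\end{aligned}
\]
These masses sum to one, and $P^L(Z=z)=e^{-z}P^L(Z=-z)$. So $F^*$ is an unbounded pair, and the law of $Z$ under $H$ is the law of $-Z$ under $L$.

\begin{lem}\label{l:con}
For the pair $F^*$ and either side $\sigma$, $0\le y\le S_i$ implies $f_\sigma(y)\le S_{i+1}$. Moreover, for all $k\ge0$,
\[
x_k^\sigma<S_k,\qquad \Delta_\sigma(x_k^\sigma)>\psi_{k+1}.
\]
The same holds on side $+$ for any pair with the following three properties: $P^L(Z=-S_k)=c_k-c_{k+1}$ for all $k$; there is no other mass below $-1$; and $P^L(Z>0)\ge\omega/4$.
\end{lem}

\begin{proof}
In all cases $1-A_\sigma(0)\ge\omega/4$, so $D_\sigma(0)\le\log(4/\omega)\le M-1$. If $y\le1$, it follows that $f_\sigma(y)\le M=S_0$. If $1<y\le S_i$, let $j\le i$ be the least index with $y\le S_j$. Then $A_\sigma(y)\le\mu([y,\infty))=c_j$, and so
\[
f_\sigma(y)\le S_j+\Lambda(c_j)=S_{j+1}\le S_{i+1}.
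\]
Thus $x_0^\sigma<S_0$, and $x_k^\sigma\le S_{k-1}<S_k$ for $k\ge1$.

Every signal that causes a switch contributes a non-negative amount to $\Delta_\sigma$. Keeping only those of size at least $S_k$, and using \eqref{e:S},
\[
\Delta_\sigma(x_k^\sigma)\ge(1-e^{-S_k})c_k\ge(1-e^{-M}\Pi_k)c_k>\psi_{k+1}.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{t:class}(b)}]
By Lemma \ref{l:con}, $F^*\in\cF_\Psi$. In particular $\Delta_0>\psi_1$. Put $C_2=e^{M+1}/\psi_1$. Lemma \ref{l:late}(b) and \eqref{e:S} give
\begin{equation}\label{e:low}
P^H(a_k=1)\ge\psi_1e^{-S_k}\ge\Pi_k/C_2 .
\end{equation}
So the theorem holds with $C=\max\{2e^{s_1+C_1},C_2\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:const}}]
Here $s_k\sim\psi k^{1-\nu}/(1-\nu)$. Hence, for each fixed $a>0$, the sum $N_\Psi(a\epsilon)+N_\Psi(a\uL)$ is asymptotic to the claimed expression as $\epsilon\uL\to0$. Theorem \ref{t:class}(a) gives the upper bound. For the lower bound we use $F^*$, and first show that a switch lands at a small depth.

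Consider a switch from depth $y\le S_i$. Let $j\le i+1$ be the least index with $y<S_j$. Then $S_j-y\le M$, and
\[
B_\sigma(y)\ge e^{-S_j}(c_j-c_{j+1})\ge e^{-S_j}(\psi_{j+1}-\psi_{j+2})\ge e^{-S_j}\psi\nu(i+3)^{-2}.
\]
Since $A_\sigma\le1$, the new depth is at most
\begin{equation}\label{e:land}
M+\log\frac{(i+3)^2}{\psi\nu}.
\end{equation}

Fix $\eta\in(0,1)$. As $S_i$ grows like a power of $i$, there is $K_0=K_0(\eta,\psi,\nu)\geq1$ such that, for all $K\ge K_0$, the number $S_{\lceil\eta K\rceil}$ exceeds \eqref{e:land} with $i=2K$. Take $K=\max\{K_0,K_{\cF_\Psi}(\epsilon,\uL)\}$ and $i_0=\lceil\eta K\rceil$. Let $\tau_k$ be the last switch up to time $k$, or $0$ if there is none. By induction on $k$, using Lemma \ref{l:con} when there is no switch and \eqref{e:land} when there is one, every history satisfies
\begin{equation}\label{e:age}
Y_k\le S_{i_0+k-\tau_k}\qquad(0\le k\le K+1).
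\end{equation}

Let $t=\max\{N_\Psi(C_2\epsilon)-1,\,0\}$. Then $P^H(a_t=1)>\epsilon$: for $t\ge1$ this follows from \eqref{e:low}, and for $t=0$ it holds because $a_0=1$. So there is a realization in which $a_t=1$ and $l_k<\uL$ for all $k>K$. In it $a_k=2$ for all $k>K$, so $t\le K$ and $\tau_{K+1}\ge t+1$. By \eqref{e:age} and \eqref{e:S},
\[
\log(1/\uL)<Y_{K+1}\le S_{i_0+K-t}\le M+1+s_{i_0+K-t}.
\]
Thus $i_0+K-t\ge N_\Psi(C_2\uL)$, and
\[
(1+\eta)K+2\ge N_\Psi(C_2\epsilon)+N_\Psi(C_2\uL).
\]
The right side tends to infinity, so $K=K_{\cF_\Psi}(\epsilon,\uL)$ once $\epsilon\uL$ is small. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:one}}]
Let $z_0=\log\frac{1-\beta}{1-c_0}$, so that $0<z_0\le M-1$. Define a pair $F^\circ$ by
\[
P^L(Z=-S_k)=c_k-c_{k+1},\qquad P^L(Z=z_0)=1-c_0 .
\]
Indeed, $E^L[e^Z]=\beta+(1-\beta)=1$. For $0<\eta\le\beta$ let $F_\eta=(1-\eta)F^\circ+\eta F^*$. This pair is unbounded, and by the last part of Lemma \ref{l:con} it is one-sidedly $\Psi$-informative.

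Under $F_\eta$ we have $\beta\le P^H(Z\le0)\le2\beta$ and $P^L(Z\le0)\ge c_0$. So if $a_1=1$, the depth at time $1$ is at least $\log(c_0/(2\beta))\ge M-\log2>z_0$. From then on, a switch requires $Z>z_0$, which has $P^H$-probability at most $\eta$. For every $K$, therefore,
\[
P^H(l_{K+1}\ge1)\ge P^H(a_1=\dots=a_{K+1}=1)\ge\beta(1-\eta)^K .
\]
The right side exceeds $\beta/2$ when $\eta$ is small. Take $\epsilon=\beta/2$.
\end{proof}

\section{Weakly active supermartingales}\label{a:super}

\begin{proof}[\textbf{Proof of Theorem \ref{t:super}}]
On the event $\tilde L_{k-1}>0$ let $Q=\tilde L_k/\tilde L_{k-1}$. Its conditional mean is at most $1$. If $|Q-1|>\psi_k$, then
\[
(\sqrt Q-1)^2\ge(\sqrt{1+\psi_k}-1)^2\ge\psi_k^2/6 .
\]
From the identity $\sqrt Q=\frac12(1+Q)-\frac12(\sqrt Q-1)^2$, the conditional mean of $\sqrt Q$ is at most $1-\psi_k^3/12$. A non-negative supermartingale stays at zero once it is there. Hence $\tilde L_k^{1/2}$ is a supermartingale, and
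\[
E\big[\tilde L_K^{1/2}\big]\le\sqrt{l_0}\,\exp\Big(-\frac1{12}\sum_{k=1}^K\psi_k^3\Big).
\]
Fact \ref{f:max}, applied to $\tilde L_k^{1/2}$, gives the stated bound.

Now suppose that $\sum_k\psi_k^3<\infty$. Choose $t_k$ with $\psi_k<t_k<\min\{1,2\psi_k\}$. Let $Q_1,Q_2,\dots$ be independent, where $Q_k$ equals $1+t_k$ or $1-t_k$ with probability $t_k/2$ each, and equals $1$ otherwise. Then $\tilde L_k=l_0Q_1\cdots Q_k$ is a $(\psi_k)$-active martingale, and
\[
E\big[\tilde L_k^2\big]=l_0^2\prod_{j\le k}(1+t_j^3)
\]
is bounded. So $\tilde L_k$ converges almost surely and in $L^2$ to a limit with mean $l_0$. This limit exceeds $l_0/2$ with positive probability. Finally, $\sum_k(\psi k^{-\nu})^3$ diverges if and only if $\nu\le1/3$.
\end{proof}

\end{document}
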